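\documentclass[journal]{IEEEtran}

\usepackage[numbers,sort&compress,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\huge A Simple Proof of the Competitive Guarantee for Broadcasting Timely Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point broadcasts updates to mobile users over arbitrarily varying channels. It pays for its transmissions and for the users' average \textit{age of information}. Its power levels cost $1\le C_1\le\cdots\le C_M$, and the top level always reaches every user. Hsu proved that randomized online scheduling, with or without channel state information, attains the expected competitive ratio $\gamma=1+1/((1+1/C_M)^{\lfloor C_1\rfloor}-1)$. We obtain this guarantee from a \textit{timer}: broadcasting at full power once every $\lfloor 2\sqrt{C_1}\rfloor$ slots attains the ratio $C_M/C_1+1/2<\gamma$. The proof asks only whether the optimum broadcasts zero times, once, or more often in a period. It uses no linear program, fractional solution, or randomness. We also give a short self-contained proof of the ratio $\gamma$ for Hsu's own two algorithms, by condensing a known charging argument.
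\end{abstract}

\section{Introduction}

Many mobile applications are useful only while their data are fresh. Freshness is commonly measured by the \textit{age of information} \cite{kaul}, which grows until a new update arrives. An access point (AP) can refresh many users with one broadcast, but each broadcast consumes energy, and users with poor channels need more of it. The AP has to weigh age against energy without knowing how the users will move or how long they will stay.

Hsu \cite{hsu} studied this problem for arbitrary channel sequences. The main theorem of that paper gives a randomized online algorithm whose expected cost is within a factor $\gamma$ of the offline optimum, where $\gamma$ depends only on the least and greatest transmission costs. A variant that ignores the channels attains the same factor. The proof passes through virtual queues, a linear program and its dual, a multiplicative update, and randomized rounding; two of its steps are deferred to \cite{tseng}.

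That method comes from the TCP acknowledgment problem \cite{dooly,karlin}, in the primal-dual treatment of Buchbinder, Jain, and Naor \cite{bjn}. The simplest analysis we know for age scheduling is by Hsu and Tseng \cite[Lemmas 4 and 5, Theorem 6]{hsutseng}. For a closely related single-user algorithm, they replace duality by a charge to the optimal schedule. Bamas, Maggiori, and Svensson \cite{bamas} had used a similar charge against a predicted schedule. These analyses still build a fractional solution, control its exponential growth, and round it. A deterministic threshold rule with ratio $3$ is known for a single ON/OFF channel \cite{liu}, again by a primal-dual proof.

Our main contribution is a proof of the guarantee of \cite{hsu}, under the same assumptions, that needs none of these steps. A fixed periodic schedule attains a ratio strictly below $\gamma$ (Theorem~\ref{thm:timer}), and its analysis is a comparison inside a single period. Periods of square-root length are classical in inventory theory \cite{harris} and have been used for acknowledgments under Poisson arrivals \cite{mari}. Comparing costs between the online algorithm's own transmissions is also standard \cite{dooly}. What we add is a choice of period and a three-case lower bound that together beat $\gamma$ for every horizon and every channel sequence.

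The theorems of \cite{hsu} are worded for particular algorithms, and a bound for the timer does not bound those algorithms. We therefore also prove the statements as worded (Theorem~\ref{thm:random}). This second proof has no virtual queue, linear program, or separate rounding theorem. Its mechanism, however, is that of \cite{bjn,bamas,hsutseng}, and we claim only the shorter form.

\section{System Overview}\label{sec:system}

We use the model of \cite{hsu}.

\subsection{Network Model}

An AP serves users $1,\cdots,N$ during slots $1,\cdots,T$. In slot~$t$ it picks $d(t)\in\{0,1,\cdots,M\}$. It idles if $d(t)=0$, and otherwise broadcasts a fresh update at power level $d(t)$.

Write $\mathbf{1}_{i,k}(t)=1$ if level~$k$ reaches user~$i$ in slot~$t$, and $\mathbf{1}_{i,k}(t)=0$ if not. These indicators are non-decreasing in~$k$. Idling reaches nobody, and level~$M$ always reaches everybody. Apart from this they are arbitrary. Their collection is the \textit{channel state pattern}~$\mathbf{s}$, which is fixed independently of any random choices of the AP.

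\subsection{Age Model}

The age of user~$i$ starts at $a_i(0)=0$. At the end of slot~$t$ it equals
\begin{align*}
a_i(t)=\begin{cases}
0 & \text{if $\mathbf{1}_{i,d(t)}(t)=1$;}\\
a_i(t-1)+1 & \text{otherwise.}
\end{cases}
\end{align*}

\subsection{Problem Formulation}

Level~$k$ costs $C_k$, where $C_0=0$ and $1\le C_1\le\cdots\le C_M$. A schedule $\pi=\{d(1),\cdots,d(T)\}$ has total cost
\begin{align}
J(\mathbf{s},\pi)=\sum_{t=1}^T\Bigl(C_{d(t)}+\frac1N\sum_{i=1}^N a_i(t)\Bigr).\label{eq:cost}
\end{align}
Its cost in a set of slots is the corresponding part of this sum. Let $OPT(\mathbf{s})=\min_\pi J(\mathbf{s},\pi)$. An algorithm attains the \textit{competitive ratio}~$\rho$ if its expected cost is at most $\rho\cdot OPT(\mathbf{s})$ for all $N$, $T$, and~$\mathbf{s}$. It is \textit{online} if it uses neither $T$ nor future channel states, and \textit{channel-agnostic} if it also uses no past or present channel state.

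Set
\begin{align*}
R=\frac{C_M}{C_1},\qquad
\theta=\Bigl(1+\frac1{C_M}\Bigr)^{\lfloor C_1\rfloor}-1,\qquad
\gamma=1+\frac1\theta .
\end{align*}
The ratio proved in \cite{hsu} is $\gamma$. The assumption $C_1\ge1$ is implicit there: otherwise $\theta=0$, and neither the ratio nor the algorithms are defined.

\section{Scheduling Algorithm Design}\label{sec:design}

Section~\ref{sec:timer} attains the ratio~$\gamma$ with a periodic schedule. Section~\ref{sec:random} returns to the randomized algorithms of \cite{hsu}. The two parts are independent.

\subsection{Periodic Scheduling Algorithm}\label{sec:timer}

\begin{algorithm}[t]
$p\leftarrow\lfloor 2\sqrt{C_1}\rfloor$\;
\tcc{In slot $t$:}
$d(t)\leftarrow M$ if $p$ divides $t$, and $d(t)\leftarrow0$ otherwise\;
\caption{Periodic scheduling algorithm.}\label{alg:timer}
\end{algorithm}

Alg.~\ref{alg:timer} broadcasts at full power in every $p$-th slot. It is deterministic, online, and channel-agnostic.

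To see where the period comes from, ignore rounding and take $2\sqrt{C_1}$ consecutive slots. A schedule that idles throughout pays at least about $2C_1$ for age. One broadcast can halve this amount, but costs $C_1$. Two broadcasts already cost $2C_1$. So every schedule pays at least about $2C_1$, whatever the channels do, while the timer pays about $C_M+2C_1$. The exact statement follows.

\begin{theorem}\label{thm:timer}
In the model of Section~\ref{sec:system}, the schedule $\pi$ of Alg.~\ref{alg:timer} satisfies
\begin{align*}
J(\mathbf{s},\pi)\le\Bigl(R+\frac12\Bigr)OPT(\mathbf{s})
\end{align*}
for all $N$, $T$, and $\mathbf{s}$. Moreover, $R+\frac12<\gamma$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:timer}.
\end{proof}

One algorithm thus provides both the online and the channel-agnostic guarantee of \cite{hsu}, with no expectation and no additive term. It needs only $C_1$ and a counter.

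When $C_1=C_M$, the ratio is $3/2$, which is below $e/(e-1)$. This does not conflict with the optimality of $e/(e-1)$ for TCP acknowledgment, or with the lower bound in \cite{hsutseng}. In those models the adversary also chooses the packet arrivals or the age increments. Here every idle slot adds exactly one unit of age, and our proof relies on that fact.

\subsection{Randomized Scheduling Algorithms}\label{sec:random}

\begin{algorithm}[t]
$x(t)\leftarrow0$ for all $t$, and $X_0\leftarrow0$\;
Draw $u$ uniformly from $[0,1)$\;
\tcc{In slot $t$, given a level $k_t$ that reaches all users:}
\For{$j=1$ \KwTo $t$}{
$S_{j,t}\leftarrow x(j)+\cdots+x(t)$\;
\If{$S_{j,t}<1$}{
$x(t)\leftarrow x(t)+(S_{j,t}+1/\theta)/C_{k_t}$\;\label{line:raise}
}
}
$X_t\leftarrow X_{t-1}+\min\{x(t),1\}$\;
$d(t)\leftarrow k_t$ if $[X_{t-1},X_t)$ meets $u+\mathbb{Z}$, and $d(t)\leftarrow0$ otherwise\;
\caption{Randomized algorithms of \cite{hsu}.}\label{alg:random}
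\end{algorithm}

Alg.~\ref{alg:random} restates both algorithms of \cite{hsu}.\footnote{The pseudocode in \cite{hsu} adds one to $u$ after each broadcast. Since $X_t-X_{t-1}\le1$, this is the same as testing against $u+\mathbb{Z}$. We read the misprint $e(\tau)$ in its Alg.~2 as $x_{k^*_\tau}(\tau)$, as the accompanying text directs.} The online one takes for $k_t$ the lowest level that reaches all users in slot~$t$. The channel-agnostic one takes $k_t=M$. The primal-dual algorithm of \cite{hsu} computes the same values $x(t)$ as the online one. With $y^+=\max\{y,0\}$, its primal objective value is
\begin{align}
P=\sum_{t=1}^T\Bigl(C_{k_t}x(t)+\sum_{j=1}^t(1-S_{j,t})^+\Bigr).\label{eq:P}
\end{align}
The next statement therefore contains Theorems 1 and 2 of \cite{hsu} and the channel-agnostic guarantee in its Section III-E.

\begin{theorem}[Hsu \cite{hsu}]\label{thm:random}
In the model of Section~\ref{sec:system}, for either choice of $k_t$, the schedule $\pi$ of Alg.~\ref{alg:random} satisfies
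\begin{align*}
\mathbb{E}[J(\mathbf{s},\pi)]\le P\le\gamma\cdot OPT(\mathbf{s})
\end{align*}
for all $N$, $T$, and $\mathbf{s}$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:random}.
\end{proof}

For large $C_1$, this bound on Alg.~\ref{alg:random} is nearly exact. Take $T=1$ and a pattern with $k_1=M$. Then $OPT(\mathbf{s})=1$, and $x(1)=1/(\theta C_M)\le1/\lfloor C_1\rfloor$ by Bernoulli's inequality. The expected cost is $C_Mx(1)+1-x(1)\ge\gamma-1/\lfloor C_1\rfloor$.

\section{Numerical Results}

Table~\ref{tab:ratios} evaluates the guarantees for $C_M=C_1+15$, the cost range used in the experiments of \cite{hsu}. The entries are rounded values of the proved bounds, not simulation results. The last column is the left side of Eq.~(\ref{eq:ratio}), a sharper ratio that Appendix~\ref{app:timer} establishes for Alg.~\ref{alg:timer} along the way.

\begin{table}[h]
\centering
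\caption{Competitive ratios for $C_M=C_1+15$.}\label{tab:ratios}
\begin{tabular}{ccccc}
\hline
$C_1$ & $p$ & $\gamma$ & $R+1/2$ & Eq.~(\ref{eq:ratio})\\
\hline
10 & 6 & 3.08 & 3.00 & 2.13\\
30 & 10 & 2.07 & 2.00 & 1.64\\
50 & 14 & 1.87 & 1.80 & 1.58\\
100 & 20 & 1.73 & 1.65 & 1.53\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

When age grows at unit rate and full power reaches every user, the competitive guarantee of \cite{hsu} follows from examining one period of a timer. The bound for the original randomized algorithms follows from one count of intervals. Neither proof gains anything from channel state information, and we leave open how much that information can lower the best attainable ratio.

\appendices

\section{Proof of Theorem~\ref{thm:timer}}\label{app:timer}

We first bound the cost of an arbitrary schedule from below.

\begin{lemma}\label{lem:frame}
Let $1\le\ell\le2\sqrt{C_1}$. In any $\ell$ consecutive slots, every schedule pays at least
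\begin{align*}
\frac{\ell^2-1}{4}+\min\Bigl\{\frac{(\ell+1)^2}{4},\,C_1\Bigr\}.
\end{align*}
\end{lemma}
\begin{proof}
A run of $r$ idle slots costs at least $1+\cdots+r$, because every user has age at least $h$ after the $h$-th of them. Now count the broadcasts in the $\ell$ slots.
\begin{itemize}
\item With none, the cost is at least $\frac{\ell(\ell+1)}2=\frac{\ell^2-1}4+\frac{(\ell+1)^2}4$.
\item With one, there are idle runs of lengths $r,r'\ge0$ with $r+r'=\ell-1$. Since $r^2+r'^2\ge(\ell-1)^2/2$, the cost is at least $C_1+\frac{r(r+1)}2+\frac{r'(r'+1)}2\ge C_1+\frac{\ell^2-1}4$.
\item With two or more, the cost is at least $2C_1\ge C_1+\frac{\ell^2}4$.\qedhere
\end{itemize}
\end{proof}

Cut the horizon into frames of $p$ slots, possibly followed by one shorter frame. Under Alg.~\ref{alg:timer}, all ages are zero when a frame begins. The choice of $p$ gives $p^2/4\le C_1<(p+1)^2/4$.

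In a frame of length $\ell<p$, Alg.~\ref{alg:timer} pays $\ell(\ell+1)/2$. Since $(\ell+1)^2/4\le C_1$, Lemma~\ref{lem:frame} shows that the optimum pays at least as much.

In a full frame, Alg.~\ref{alg:timer} pays $C_M+p(p-1)/2$. By Lemma~\ref{lem:frame}, the optimum pays at least $C_1+b$, where $b=(p^2-1)/4$. As $p(p-1)/2\le2b$ and $0\le b\le C_1\le C_M$,
\begin{align}
\frac{C_M+p(p-1)/2}{C_1+b}\le\frac{C_M+b}{C_1+b}+\frac{b}{C_1+b}\le R+\frac12.\label{eq:ratio}
\end{align}
Summing over the frames proves the first claim.

For the second claim, $k!\ge2^{k-1}$ gives
\begin{align*}
\theta<e^{1/R}-1\le\sum_{k\ge1}\frac{2}{(2R)^k}=\frac1{R-1/2},
\end{align*}
so $\gamma=1+1/\theta>R+1/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Call an interval of slots $[j,t]$ \textit{active} if $S_{j,t}<1$, and let $U$ be the number of active intervals. The values $x(t)$ and $S_{j,t}$ do not depend on~$u$. By Line~\ref{line:raise}, an active interval contributes $(S_{j,t}+1/\theta)+(1-S_{j,t})=\gamma$ to Eq.~(\ref{eq:P}), and any other interval contributes nothing. Hence $P=\gamma U$, as in \cite{bjn,hsu}.

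\textit{The expected cost is at most $P$.} A half-open interval of length $y$ misses $u+\mathbb{Z}$ with probability $(1-y)^+$. So the AP broadcasts in slot~$t$ with probability at most $x(t)$, and it idles throughout $[j,t]$ with probability
\begin{align*}
(1-X_t+X_{j-1})^+=\Bigl(1-\sum_{\tau=j}^tx(\tau)\Bigr)^+\le(1-S_{j,t})^+.
\end{align*}
The equality holds because both sides vanish if some $x(\tau)$ in the sum exceeds one. The inequality holds because $x(t)$ never decreases. Every broadcast reaches all users, so $a_i(t)$ is the number of $j\le t$ for which the AP idles throughout $[j,t]$. Taking expectations in Eq.~(\ref{eq:cost}) gives $\mathbb{E}[J(\mathbf{s},\pi)]\le P$.

\textit{The optimum is at least $U$.} Fix a slot $\sigma$, and follow the quantity $W=1+\theta\sum_{\tau\ge\sigma}x(\tau)$ as the algorithm runs. It starts at one and never decreases. When an active interval $[j,t]$ containing $\sigma$ is tested, $x(\tau)=0$ for all $\tau>t$, so
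\begin{align*}
W\le1+\theta S_{j,t}<1+\theta=(1+1/C_M)^{\lfloor C_1\rfloor}.
\end{align*}
Line~\ref{line:raise} then adds $(1+\theta S_{j,t})/C_{k_t}\ge W/C_M$ to $W$, which multiplies $W$ by at least $1+1/C_M$. Thus at most $\lfloor C_1\rfloor$ active intervals contain~$\sigma$.

Now charge the active intervals to an optimal schedule, as in \cite{bamas,hsutseng}. Each of its broadcasts costs at least $C_1$, so its transmission cost is at least the number of active intervals that contain one of its broadcasts. It idles throughout every other active interval. For each user~$i$, at most $a_i(t)$ such intervals end in slot~$t$, where the age is taken under the optimal schedule. Their total number is therefore at most its age cost. Hence $U\le OPT(\mathbf{s})$, and $P=\gamma U\le\gamma\cdot OPT(\mathbf{s})$.\hfill$\square$

\end{document}
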